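# Towards Multi-topic Monitoring: 1−1/e for m Monotone Submodular Objectives under d Budgets with 2(m+d) Extra Keywords

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that monitors a stream for several topics needs one set of keywords that serves them all. This is the problem of maximizing $m$ monotone submodular functions under $d$ nonnegative linear budgets. We prove a Shapley–Folkman theorem for it. Suppose that some random set meets $m$ targets and $d$ budgets in expectation. Then a single set reaches $1-1/e$ of every target and respects every budget once at most $2(m+d)$ of its elements are exempted. A deterministic algorithm finds this set in polynomial time from value oracles, with $m$ and $d$ part of the input. For a cardinality limit $M\ge m$ and no exemptions, the theorem gives the max-min ratio $1-e^{-(M-m)/(M+m)}\ge(1-1/e)(1-2m/M)$. The factor $1-1/e$ and the order $m+d$ are unconditionally optimal. Unless P = NP, a loss of order $m/M$ is also unavoidable, even for coverage functions and against a deterministic optimum.

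## 1. INTRODUCTION

Li, Wang and Chang [17] proposed ATM, a platform that collects the tweets on a topic by tracking well-chosen keywords. Its selector maximizes the number of covered target tweets under a limit $M$ on the number of keywords and a budget on the delivered volume. The platform is meant to serve many topics, and its samples are shared among them. Its selector, however, handles one topic at a time.

Sharing the selection as well leads to a problem that arises in several areas.

- *Multi-topic monitoring.* Each classifier defines a coverage function, and all classifiers draw on the same filter capacity.
- *Robust selection.* One set of observations must be informative under each of several models [15].
- *Fair selection.* One seed set must reach each of several communities [23].

Selecting separately for $m$ topics can multiply the cost by $m$. A shared selector should meet two requirements.

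- *Optimal*: every topic should keep the factor $1-1/e$, which is the best possible in polynomial time even for one topic [13].
- *Additive*: each further topic or budget should cost a constant number of keywords, however large the solution is.

For linear objectives, the second requirement follows from linear programming, because a basic solution has at most $m+d$ fractional variables. For submodular objectives, the published methods lose a logarithmic factor in size [15], need $m$ and $d$ to be constants [9, 18], or rely on concentration. The best bound of the last kind that we know gives $1-1/e-\epsilon$ under a cardinality limit when $M=\Omega(m\log m/\epsilon^3)$ [20]. We show that both requirements can be met.

**Multi-topic Selection** Our main result (Sec. 4) is a deterministic polynomial-time algorithm for monotone submodular objectives and nonnegative linear budgets. It reaches $1-1/e$ of all $m$ targets with at most $2(m+d)$ keywords outside the $d$ budgets. There is no $\epsilon$ and no assumption that values or costs are small. The targets need only be attainable by a *random* set, in expectation, so even the existence of the output is not obvious.

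**Selection within the Limits** In Sec. 5 we remove the extra keywords in three cases. Under a cardinality limit, the ratio $(1-1/e)(1-\epsilon)$ holds as soon as $M\ge 2m/\epsilon$. A similar bound holds for budgets that are large relative to single costs. For fixed $m$ and $d$, we obtain exactly $1-1/e$ when a deterministic set attains the targets.

**Tightness** In Sec. 6 we show that the factor $1-1/e$, the order $m+d$ and the order $m/M$ cannot be improved. We do not claim that the constant 2 is optimal, and we do not treat general matroid constraints.

## 2. RELATED WORK

Three lines of work are relevant: selection under several budgets, selection for several objectives, and rounding through basic solutions.

For one monotone submodular objective, greedy selection gives $1-1/e$ under a cardinality limit [19], and partial enumeration extends this to one budget [22]. Kulik, Shachnai and Tamir [16] obtain $1-1/e-\epsilon$ for a fixed number of budgets with a randomized algorithm. ATM [17] sets that algorithm aside as slow and randomized. It uses two greedy stages instead, with a stated rate that depends on the instance. Deterministic algorithms with an $\epsilon$ loss are known for a matroid [7], for wide budgets [3], and for a fixed number of budgets ([18], and recently [1]). These guarantees concern a single objective.

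For several objectives, Krause *et al.* [15] meet all targets by enlarging the solution by a logarithmic factor. Chekuri, Vondrák and Zenklusen [9] obtain $1-1/e-\epsilon$ for fixed $m$ over a matroid, and Mizrachi *et al.* [18] add a fixed number of linear constraints. For growing $m$ under a cardinality limit, Udwani [24] approaches $1-1/e$ when $m=o(M/\log^3M)$. The closest work is that of Spaeh and Miyauchi [20]. They sample each greedy step from a distribution that helps all objectives in expectation, and obtain $1-1/e-\epsilon$ when $M\ge108\,m\log m/\epsilon^3$. Chen *et al.* [10] compete with the best random set, but output a distribution over sets or a union of many sets.

Our tools are classical. Counting the fractional parts of a basic solution underlies the Shapley–Folkman lemma [21] and multi-budget rounding for linear objectives [14]. Keeping few variables fractional throughout a sequential process goes back to Bárány and Grinberg [4]. Buchbinder and Feldman [6] use basic solutions to derandomize submodular algorithms, keeping a small distribution over sets. Our linear lower bounds are Edmonds' greedy vectors [12], and our rule for choosing a step is Blackwell's approachability argument [5].

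Two steps are new here. We keep the solution basic with respect to these linear bounds *while* the greedy process runs, so no random rounding is needed. We also recover the value that fractional keywords hide from the greedy process, at a cost of at most one keyword each per unit of time.

## 3. OVERVIEW

**Access Model** Let $K$ be a set of $n\ge1$ keywords. Topic $i\in\{1,\dots,m\}$ has a monotone submodular function $f_i:2^K\to\mathbb Q_{\ge0}$ with $f_i(\emptyset)=0$, given by a value oracle. We write $f_i(k\mid A)=f_i(A\cup\{k\})-f_i(A)$. In ATM, $f_i(A)$ counts the sampled target tweets that contain a keyword of $A$. All data are rational, and the input size includes the encoding length of the oracle values.

**Framework** The algorithm keeps an ordered list of keywords, each selected to a fractional extent. That extent has a *charged* part, which uses the budgets, and a *counted* part, which uses an allowance of additional keywords. Each round slightly raises one keyword and then restores the property that at most $m+d$ keywords are undecided. At the end, the whole list is selected.

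**Problem Abstraction** To treat budgets and a pure cardinality limit together, we fix a set $P\subseteq K$ of keywords that may be charged. Budget $l\in\{1,\dots,d\}$ has costs $c_l:P\to\mathbb Q_{\ge0}$ and a limit $B_l>0$, and $c_l(A)=\sum_{k\in A}c_l(k)$. An integer $M\ge0$ limits the keywords outside $P$.

Targets $V_1,\dots,V_m>0$ are *attainable* if some random set $O\subseteq K$ satisfies

$$\mathbb E f_i(O)\ge V_i\ \ \forall i,\qquad \mathbb E\,c_l(O\cap P)\le B_l\ \ \forall l,\qquad \mathbb E\,|O\setminus P|\le M. \tag{1}$$

The algorithm is not given $O$. There are two main cases: the *budget case* $P=K$, $M=0$, and the *cardinality case* $P=\emptyset$, $d=0$. ATM is a budget case with $d=2$.

**Multi-topic Selection Problem** *Given targets and a scale $\tau>0$, either report correctly that the targets are not attainable, or output $S\subseteq P$ and a small set $R\subseteq K\setminus S$ such that $c_l(S)\le\tau B_l$ for all $l$ and $f_i(S\cup R)\ge(1-e^{-\tau})V_i$ for all $i$.*

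## 4. MULTI-TOPIC SELECTION PROBLEM

### 4.1 Motivation

Scale the targets to 1. The usual greedy analysis says that, given the current set $A$, the keywords of $O$ offer total marginal value at least $1-f_i(A)$ to each topic $i$. No single keyword need help every topic, so it is natural to add keywords fractionally.

If a fractional keyword is treated as present when later marginals are computed, we get a linear lower bound $G_i$ on the value, and linear bounds are easy to round. The difficulty is that we earn only $G_i$, while the guaranteed rate of progress falls to $1-f_i(A)$. The desired rate is $1-G_i$.

The missing amount $f_i(A)-G_i$ is exactly the unearned value of the fractional keywords. Raising those keywords towards 1 recovers it. Since there are at most $m+d$ of them, this costs at most $m+d$ keywords per unit of time. The final rounding costs another $m+d$.

### 4.2 Selection Algorithm

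**Preliminary** If a single keyword meets the target of topic $i$, we set that keyword aside for $R$ and drop the topic. If no topic remains, we are done. Otherwise we let $m$ denote the number of remaining topics and put $D=m+d$. We scale so that $V_i=B_l=1$, and replace $M$ by $\min(M,n)$. Every marginal value now lies in $[0,1]$.

A *state* is an ordered list $A$ of distinct keywords with numbers $p_k,q_k\ge0$ for $k\in A$. We require $0<y_k:=p_k+q_k\le1$, and $p_k=0$ for $k\notin P$. A keyword of $A$ is *settled* if $(p_k,q_k)$ is $(1,0)$ or $(0,1)$, and *open* otherwise. The state is *basic* if at most $D$ keywords are open.

The *credit* of $k\in A$ for topic $i$ is
$$w_i(k)=f_i(k\mid\text{the keywords before }k\text{ in }A).$$
We track $D+1$ totals:
$$G_i=\sum_{k\in A}y_kw_i(k),\qquad C_l=\sum_{k\in A\cap P}p_kc_l(k),\qquad Q=\sum_{k\in A}q_k.$$
The credits sum to $f_i(A)$, so
$$f_i(A)-G_i=\sum_{k\in A}(1-y_k)w_i(k)\ge0. \tag{2}$$

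**Cleanup** Alg. 1 makes a state basic without harming its totals.

**Algorithm 1** Cleanup($G'$, $C'$)

```
freeze the current list A and its credits w;
find an optimal vertex of the linear program in (p, q):
    minimize Q subject to G_i ≥ G'_i for all i, C_l ≤ C'_l for all l,
    p_k, q_k ≥ 0, p_k + q_k ≤ 1, and p_k = 0 for k outside P;
delete the keywords with p_k = q_k = 0, keeping the order of the rest;
recompute the credits;
```

LEMMA 4.1. *If $G'_i\le G_i$ and $C'_l\ge C_l$ for all $i,l$, then Alg. 1 returns a basic state with $G_i\ge G'_i$ and $C_l\le C'_l$, and it does not increase $Q$.*

PROOF. The current state is feasible for the program, so $Q$ does not increase. Without the $D$ constraints on $G$ and $C$, the feasible region is a product of triangles and segments, one for each keyword. Let $F$ be the face of this product that contains the chosen vertex in its relative interior. If $\dim F>D$, some nonzero direction along $F$ leaves all $D$ constrained quantities unchanged. We could then move both ways along it, which is impossible at a vertex. Hence $\dim F\le D$.

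A face of a product is a product of faces. Thus all but at most $D$ keywords lie at $(0,0)$, $(1,0)$ or $(0,1)$. By submodularity, deleting those at $(0,0)$ can only increase the remaining credits. □

**Moves** Fix a step size $\eta\in(0,1]$ and put $\delta=\eta/n$. For $k\in P$, let $\kappa_k=\max\{1,c_1(k),\dots,c_d(k)\}$. There are at most $2n+1$ moves, of four kinds.

- *Charge* $k\in P\setminus A$: append $k$ with $(p_k,q_k)=(\eta/\kappa_k,0)$.
- *Count* $k\in K\setminus A$: append $k$ with $(p_k,q_k)=(0,\eta)$.
- *Raise* $k\in A$: add $\eta(1-y_k)$ to $q_k$.
- *Wait*: change nothing.

Appending a keyword leaves the earlier credits unchanged. Every move therefore increases each total by an amount in $[0,\eta]$. The next lemma is the core of the argument.

LEMMA 4.2. *If the targets are attainable, then at every basic state some distribution over moves satisfies*
$$\mathbb E\,\Delta G_i\ge\delta(1-G_i)\ \ \forall i,\qquad\mathbb E\,\Delta C_l\le\delta\ \ \forall l,\qquad\mathbb E\,\Delta Q\le\delta(M+D).$$

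PROOF. Let $x_k=\Pr[k\in O]$. For $k\in P$, Eq. 1 gives $x_kc_l(k)\le1$ for all $l$, so $x_k\kappa_k\le1$. Draw $k$ uniformly from $K$. If $k\in A$, raise it. If $k\in P\setminus A$, charge it with probability $x_k\kappa_k$. If $k\notin P\cup A$, count it with probability $x_k$. In all remaining cases, wait.

By submodularity and monotonicity,
$$\sum_{k\notin A}x_kf_i(k\mid A)\ \ge\ \mathbb Ef_i(O\cup A)-f_i(A)\ \ge\ 1-f_i(A).$$
Together with Eq. 2, this gives
$$\mathbb E\,\Delta G_i=\delta\Big(\sum_{k\in A}(1-y_k)w_i(k)+\sum_{k\notin A}x_kf_i(k\mid A)\Big)\ge\delta(1-G_i).$$
Next, $\mathbb E\,\Delta C_l=\delta\sum_{k\in P\setminus A}x_kc_l(k)\le\delta$. Finally, only open keywords have $y_k<1$, so
$$\mathbb E\,\Delta Q=\delta\Big(\sum_{k\in A}(1-y_k)+\sum_{k\notin P\cup A}x_k\Big)\le\delta(D+M).\qquad\square$$

**Schedule** The algorithm does not know this distribution. It chooses the move that keeps the totals closest to the schedule that Lemma 4.2 suggests. Let $g_j=1-(1-\delta)^j$. At round $j$, the *lag vector* $z\in\mathbb R^{D+1}$ of a state has the coordinates
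$$g_j-G_i\quad(i\le m),\qquad C_l-j\delta\quad(l\le d),\qquad Q-j\delta(M+D).$$
The *lag* is $\|z_+\|$, the Euclidean norm of the positive part of $z$.

Write $\tau=a/b$ with positive integers $a,b$. We run slightly past time $\tau$, with the parameters
$$\sigma=\frac1{2b(M+D+1+2nb)},\qquad\epsilon=\frac{\sigma}{2\cdot3^{\lceil\tau\rceil}},\qquad N=\Big\lceil\Big(\frac{2(D+2)n(\tau+\sigma)}{\epsilon}\Big)^2\Big\rceil,$$
$$\eta=\frac{n(\tau+\sigma)}N,\qquad\xi=\frac{\epsilon}{2ND}.$$
Then $N\delta=\tau+\sigma$ and $(D+2)\eta\sqrt N\le\epsilon/2$. In particular, $\eta\le1$.

**Algorithm 2** BasicGreedy($\tau$)

```
start from the empty state;
for j = 1 → N do
    make the move that minimizes the lag at round j;
    let G' be G rounded down, and C' be C rounded up, to multiples of ξ;
    Cleanup(G', C');
end for
if the lag at round N exceeds ε, report "not attainable";
for every k in A, transfer the fraction 2σ/(τ+2σ) of p_k to q_k;
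Cleanup(G, C);
return S = {k in A : p_k = 1} and R = A \ S;
```

The rounding to multiples of $\xi$ serves only to keep the numbers short.

LEMMA 4.3. *If the targets are attainable, the lag after round $N$ is at most $\epsilon$.*

PROOF. Let $z$ be the lag vector after round $j$, and let $\lambda_j=\|z_+\|$. The state at that point is basic. A move, together with the advance of the schedule, changes $z$ by some vector $\Delta$.

The first $D$ coordinates of the schedule advance by at most $\delta\le\eta$. The last advances by $\delta(M+D)\le(D+1)\eta$, since $M\le n$. Hence $\|\Delta\|\le s$, where $s=(D+2)\eta$.

Draw the move as in Lemma 4.2. In the coordinate of topic $i$,
$$\mathbb E\,\Delta_i\le\delta(1-g_j)-\delta(1-G_i)=-\delta z_i.$$
In every other coordinate the expectation is at most 0. Therefore $\langle z_+,\mathbb E\Delta\rangle\le0$, and
$$\mathbb E\,\|(z+\Delta)_+\|^2\le\mathbb E\,\|z_++\Delta\|^2\le\lambda_j^2+s^2.$$
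The move chosen by the algorithm does at least as well as this average. By Lemma 4.1, the cleanup raises each of the first $D$ coordinates by at most $\xi$ and does not raise the last. Thus
$$\lambda_{j+1}\le\sqrt{\lambda_j^2+s^2}+D\xi.$$
We have $\lambda_0=0$, and $\sqrt{(u+v)^2+s^2}\le\sqrt{u^2+s^2}+v$ for $u,v\ge0$. Induction gives $\lambda_j\le s\sqrt j+jD\xi$. At $j=N$, each term is at most $\epsilon/2$. □

**Approximation Rate** We now state the main theorem for the original, unscaled instance.

THEOREM 4.4. *Let $f_1,\dots,f_m$ be monotone submodular functions with $f_i(\emptyset)=0$, let the $d$ costs be nonnegative, and let $\tau=a/b>0$. A deterministic algorithm either reports correctly that the targets are not attainable, or returns disjoint sets $S\subseteq P$ and $R\subseteq K$ with*
$$f_i(S\cup R)\ge(1-e^{-\tau})V_i\ \ \forall i,\qquad c_l(S)\le\tau B_l\ \ \forall l,\qquad|R|\le\tau M+(1+\tau)(m+d).$$
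*It runs in time polynomial in the input size, $b$ and $e^\tau$.*

PROOF. A keyword set aside in the preliminary step is added to $R$, and removed from $S$ if necessary. It costs 1, while its topic contributes $1+\tau$ to the bound. It therefore suffices to analyze Alg. 2 on the reduced instance.

A negative report is correct by Lemma 4.3. Otherwise the lag is at most $\epsilon\le\sigma$. Since $1-e^{-\sigma}\ge\sigma/2$, we also have $\epsilon\le e^{-\tau}(1-e^{-\sigma})$. After the loop, therefore,
$$G_i\ge1-e^{-\tau-\sigma}-\epsilon\ge1-e^{-\tau},\qquad C_l\le\tau+2\sigma,\qquad Q\le\tau(M+D)+\sigma(M+D+1).$$

The transfer leaves every $y_k$, and hence every $G_i$, unchanged. It lowers each $C_l$ to at most $\tau$. It raises $Q$ by at most $2\sigma n/\tau\le2\sigma nb$. By the choice of $\sigma$ and Lemma 4.1, the final state is basic and satisfies
$$G_i\ge1-e^{-\tau},\qquad C_l\le\tau,\qquad Q\le\tau(M+D)+\frac1{2b}.$$

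Eq. 2 gives $f_i(S\cup R)\ge G_i$, and clearly $c_l(S)\le C_l$. Every keyword of $R$ has $q_k=1$ or is open, so
$$|R|\le Q+D\le\tau M+(1+\tau)D+\frac1{2b}.$$
Both $|R|$ and $\tau M+(1+\tau)D$ are multiples of $1/b$, so the last term can be dropped.

It remains to bound the time. The number $N$ is polynomial in $n$, $D$, $b$ and $e^\tau$. Each round takes $O(mn)$ oracle calls and one linear program. The coefficients of that program are scaled costs and differences of scaled oracle values. Its remaining data $G'$ and $C'$ are multiples of $\xi$ of polynomial length. Its vertices thus have polynomial length regardless of earlier rounds, and an optimal one can be found in polynomial time. □

At $\tau=1$, the theorem gives $2(m+d)$ extra keywords in the budget case, and $M+2m$ keywords in total in the cardinality case.

**Complexity** At $\tau=1$ the algorithm takes $O(D^2n^2(n+D)^2)$ rounds. We have not optimized this bound and make no claim about practical speed.

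## 5. SELECTION WITHIN THE LIMITS

Some limits cannot be exceeded at all. In three cases, Theorem 4.4 lets us trade the extra keywords for a small loss of value or for running time.

**Cardinality Limit** Let $\mathrm{OPT}^*$ be the maximum of $\min_i\mathbb Ef_i(O)$ over random sets with $\mathbb E|O|\le M$. It is at least the usual optimum $\max_{|O|\le M}\min_if_i(O)$. Stopping the process early leaves room for the extra keywords.

THEOREM 5.1. *For $m\le M$, a deterministic polynomial-time algorithm returns a set $A$ with $|A|\le M$ and*
$$\min_if_i(A)\ \ge\ \big(1-e^{-\frac{M-m}{M+m}}\big)\mathrm{OPT}^*\ \ge\ \Big(1-\frac1e\Big)\Big(1-\frac{2m}M\Big)\mathrm{OPT}^*.$$

PROOF. If $M\ge n$, return $K$. Otherwise let $v=\min_i\max_kf_i(\{k\})$. Taking the best keyword of each topic shows that $\mathrm{OPT}^*\ge v$, and submodularity gives $\mathrm{OPT}^*\le Mv$. We may assume that $v>0$.

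Put $\tau_0=\frac{M-m}{M+m}$ and $\tau=\tau_0+\frac1{2(M+m)}\le1$. In the cardinality case, Theorem 4.4 returns at most $\tau(M+m)+m=M+\frac12$ keywords, hence at most $M$.

Let $J=11M$. Run the algorithm with each common target $v(1+j/J)$, $0\le j\le JM$, and keep the best output. One of these targets lies between $(1-1/J)\mathrm{OPT}^*$ and $\mathrm{OPT}^*$, so it is attainable. The best output thus has value at least $(1-e^{-\tau}-1/J)\mathrm{OPT}^*$. Since $e^{-\tau_0}-e^{-\tau}\ge\frac1{4eM}\ge\frac1J$, the first inequality follows. The second follows from $1-e^{-t}\ge(1-1/e)t$ on $[0,1]$. □

**Wide Budgets** The same idea applies when each keyword uses a small share of every budget.

THEOREM 5.2. *In the budget case, let $W>m+d$ be an integer with $c_l(k)\le B_l/W$ for all $k,l$. If the targets are attainable, a deterministic algorithm finds a set within all budgets that reaches the fraction $1-e^{-\frac{W-m-d}{W+m+d}}$ of every target. Its time is polynomial in the input size and $W$.*

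PROOF. Apply Theorem 4.4 with $\tau=\frac{W-m-d}{W+m+d}$. Then $c_l(S\cup R)\le\tau B_l+(1+\tau)(m+d)B_l/W=B_l$. □

**Few Topics and Budgets** Here we use partial enumeration, as in [22, 16]. Keywords guessed from a feasible solution keep their full value, and this gain pays for discarding $R$.

THEOREM 5.3. *In the budget case, suppose that a deterministic set $O$ meets all targets and budgets. A deterministic algorithm finds a set within all budgets that reaches $1-1/e$ of every target, in time $n^{6m(m+d)}$ times a polynomial.*

PROOF. Let $h=6(m+d)$. For each $H\subseteq K$ that respects the budgets and has $|H|\le mh$, we build a residual instance on $K\setminus H$. Its objectives are $f_i(\,\cdot\cup H)-f_i(H)$, its targets are $V_i-f_i(H)$, and its budgets are $B_l-c_l(H)$. We delete every keyword $k$ with $f_i(k\mid H)>f_i(H)/h$ for some $i$. We drop the topics whose residual target is not positive. We also drop each exhausted budget, together with the keywords that have positive cost in it. We then apply Theorem 4.4 with $\tau=1$ and form $H\cup S$. Among these candidates, we return one that maximizes $\min_if_i/V_i$.

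Let $H_i$ consist of the first $h$ keywords of $O$ in greedy order for $f_i$, or all of $O$ if $|O|\le h$. Consider $H=\bigcup_iH_i$. Each $k\in O\setminus H$ satisfies
$$f_i(k\mid H)\le f_i(k\mid H_i)\le f_i(H_i)/h\le f_i(H)/h.$$
So $O\setminus H$ survives and attains the residual targets. Since $|R|\le h/3$, discarding $R$ loses at most $f_i(H)/3$. Each remaining topic therefore has
$$f_i(H\cup S)\ge f_i(H)+\Big(1-\frac1e\Big)\big(V_i-f_i(H)\big)-\frac{f_i(H)}3\ge\Big(1-\frac1e\Big)V_i.$$
The dropped topics are already satisfied by $H$. □

The selection problem of ATM is the case $m=1$, $d=2$. Its optimum is an integer bounded by the sample size, so all targets can be tried.

## 6. TIGHTNESS

We test the guarantees in two settings: against a random set with unlimited computation, and against a deterministic set in polynomial time. Throughout, $\tau=1$.

### 6.1 Random Benchmark

THEOREM 6.1. *The following hold regardless of running time.*

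1. *For every $\rho>1-1/e$, there is a $d$ such that no fixed number of extra keywords guarantees the fraction $\rho$ of an attainable target for one coverage function under $d$ budgets.*
2. *For all $m,d\ge1$, some attainable instance of the budget case needs at least $m-1+d/2$ extra keywords to reach $1-1/e$ of every target.*
3. *For $m\le M$, no ratio above $(M-m+1)/M$ can be guaranteed against $\mathrm{OPT}^*$ with $M$ keywords.*

PROOF. (1) We use the product construction that underlies Feige's partition systems [13]. The tweets are the points of $\{1,\dots,s\}^d$, and $f$ is the fraction covered. Keyword $(l,j)$ covers the points whose $l$-th coordinate is $j$. It costs 1 in budget $l$ and nothing elsewhere. Taking all $s$ keywords of a uniformly random $l$ attains $V=1$ with $B_l=s/d$. A set within these budgets, together with $r$ more keywords, covers at most $1-(1-1/d)^d+r/s$. Take $d$ large and then $s$ large.

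(2) The keywords are $z_1,\dots,z_{m-1}$ and $u_1,\dots,u_d$. Let $f_i(A)=|A\cap\{z_i\}|$ for $i<m$, and let $f_m$ count the selected $u_l$. Set $c_l(u_l)=1$ and $c_1(z_i)=1$, with all other costs 0 and every $B_l=0.9$. Including each $u_l$ with probability $0.8$ and each $z_i$ with probability $0.1/m$ attains $V_i=0.1/m$ for $i<m$ and $V_m=0.8d$. No keyword fits within the budgets. So $R$ must contain every $z_i$ and at least $(1-1/e)\,0.8d>d/2$ of the $u_l$.

(3) Let $f_1(A)=|A\cap Y|$ with $|Y|=M$. For $i\ge2$, let $f_i(A)=(M/\zeta)|A\cap\{z_i\}|$, where the $z_i$ are distinct keywords outside $Y$. Choosing $\{z_2,\dots,z_m\}$ with probability $\zeta$, and $Y$ otherwise, shows that $\mathrm{OPT}^*\ge(1-\zeta)M$. A set of at most $M$ keywords with positive value contains every $z_i$, so its value is at most $M-m+1$. Let $\zeta\to0$. □

### 6.2 Deterministic Benchmark

We use three published results.

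- **(H1)** [13] For every $\epsilon>0$, given a set system and an integer $r$, it is NP-hard to distinguish whether $r$ sets cover everything or any $r$ sets cover at most the fraction $1-1/e+\epsilon$.
- **(H2)** [11] For some $\gamma\in(0,1)$, given a graph of maximum degree 3 and an integer $\nu$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $\nu$ or more than $(1+\gamma)\nu$. We may assume $1\le|E|\le3\nu$, as the other cases are trivial.
- **(H3)** [2] For some constant $\Delta$, it is NP-hard to approximate the maximum independent set within a factor 2 in graphs of maximum degree $\Delta$.

The link between several objectives and hitting sets is due to Krause *et al.* [15]. The proof below makes it quantitative.

THEOREM 6.2. *Unless P = NP, there is a constant $c>0$ such that the following hold, even for explicitly given weighted coverage functions.*

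1. *No polynomial-time algorithm reaches $1-1/e$ of every target with $c(m+d)$ extra keywords whenever a deterministic set meets the targets and budgets. This holds for $d=1$, and also for $m=1$.*
2. *For every fixed $\beta\in(0,1]$, no polynomial-time algorithm approximates $\max_{|O|\le M}\min_if_i(O)$ within $1-1/e-c\beta$ on instances with $m\le\beta M$.*

PROOF. (1) For $d=1$, take the graph of (H2). The keywords are its vertices, each of cost 1, and the budget is $\nu$. Each edge is a topic with one tweet, covered by its endpoints, and has target 1. If a vertex cover of size $\nu$ exists, the algorithm returns one of size at most $\nu+c(3\nu+1)\le(1+4c)\nu$. For $c\le\gamma/4$, this decides (H2).

For $m=1$, take a graph as in (H3), with $n$ vertices and independence number $\alpha\ge n/(\Delta+1)$. Let $f(A)=|A|$. Each edge is a budget that allows at most one of its endpoints. Try all integer targets. At target $\alpha$, the set $S$ is independent and has size at least $(1-1/e)\alpha-c(1+\Delta n/2)$. For small $c$, this is at least $\alpha/2$.

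(2) Let $L=\lceil6/\beta\rceil\le7/\beta$ and $c\le\gamma/(14e)$. Then $\rho=1-1/e-c\beta$ is positive and satisfies $1-\rho\le e^{-1+\gamma/(2L)}$. Choose $\epsilon>0$ with $e^{-1-\gamma/(2L)}<e^{-1}-\epsilon$.

Reduce one Boolean formula to both (H1) and (H2). We may assume $r\ge2/\beta$, since otherwise brute force solves the instance of (H1). Take $r$ disjoint copies of the graph, with one topic per edge as above. Add $L\nu$ disjoint copies of the set system, with the sets as keywords. Each such copy is one topic, whose value is the fraction covered. Let $M=r\nu+L\nu r$. Then $m\le3r\nu+L\nu\le\beta M$.

Run the supposed algorithm. Accept if its output contains a vertex cover of size at most $(1+\gamma)\nu$ as its part of some graph copy. Also accept if, in some copy of the set system, it selects at most $r$ sets whose greedy completion to $r$ sets covers more than $1-1/e+\epsilon$. An unsatisfiable formula is never accepted.

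If the formula is satisfiable, the optimum is 1, so every topic receives at least $\rho$. In particular, every graph copy is covered. Suppose the first test fails. Then the graph copies use more than $(1+\gamma)\nu r$ keywords, so some copy of the set system receives $j<r(1-\gamma/L)$ sets. Since $r$ sets cover that copy, each greedy step covers at least a $1/r$ share of what remains. After $r-j$ steps, the uncovered fraction is at most
$$(1-\rho)e^{-\gamma/L}\le e^{-1-\gamma/(2L)}<e^{-1}-\epsilon.$$
The second test then succeeds, so the algorithm decides satisfiability. □

## 7. CONCLUSION

We have studied the selection of one keyword set for many monotone submodular objectives under many nonnegative budgets. First, any targets attainable in expectation can be met to the factor $1-1/e$ with $2(m+d)$ extra keywords, deterministically and in polynomial time. Second, under a strict cardinality limit $M\ge m$, serving $m$ topics costs $O(m/M)$ in the ratio. Third, both orders are optimal.

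Three questions remain open here. One is the best constant in the overhead. Another is whether the same overhead suffices under an additional matroid constraint, where $1-1/e$ is known for one objective [8]. The last is whether the algorithm can be made fast enough to run in every iteration of a live monitor.
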